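\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pv}{\mathrm{P}_\nu}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{Generalization Bounds for Vicinal Risk Minimization\\ with Sample-Dependent Vicinities}
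\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vicinal risk minimization (VRM) trains on a distribution obtained by spreading each sample over a vicinity. The generalization bound of \citet{zht} requires each vicinity to depend on its own sample only, which excludes nearest-neighbor radii, mixup and SMOTE. We prove generalization bounds for vicinal distributions that depend on the whole sample in an arbitrary way. First, we define an effective sample size $N_\nu$ from the mean-square influence of single samples in total variation. Then, for every bounded function class, we bound the uniform fluctuation of the vicinal risk by the worst-case Rademacher complexity at sample size $N_\nu$, up to a squared logarithm. The logarithm disappears for polynomial rates of complexity, and there is also a logarithm-free bound for all classes when the vicinities are local. Finally, we give matching lower bounds. For nearest-neighbor vicinities in $\mathbb{R}^K$ and every function class, the worst-case fluctuation is, up to absolute constants, the Rademacher complexity at sample size $N/\tau_K$, where $\tau_K$ is the strict kissing number.
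\end{abstract}

\noindent{\bf Keywords:} vicinal risk minimization, generalization bound, Rademacher complexity, effective sample size, data augmentation

\section{Introduction}\label{sec:intr}

Consider inputs in $\mathcal{X}\subset\mathbb{R}^I$ and outputs in $\mathcal{Y}\subset\mathbb{R}^J$, and put $\mathcal{Z}=\mathcal{X}\times\mathcal{Y}\subset\mathbb{R}^K$. A hypothesis class and a loss $\ell$ determine a class $\F$ of functions $f(\z)=\ell(g(\mathbf{x}),\mathbf{y})$, which we scale to have range $[0,1]$. The learner observes an i.i.d.\ sample $\Z=(\z_1,\dots,\z_N)$ from an unknown distribution $\mathrm{P}$. The expected and empirical risks are
\[
\R f:=\int f\,d\mathrm{P},\qquad \widehat{\R}f:=\frac1N\sum_{n=1}^N f(\z_n).
\]
Empirical risk minimization (ERM) minimizes the second in place of the first. Their largest difference over $\F$ is governed by the Rademacher complexity of $\F$ at sample size $N$, and the classical proof of this fact uses the independence of the summands \citep[see][]{vw,blm}.

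\subsection{Vicinal Risk Minimization Principle}

The VRM principle \citep{vapnik,chapelle} minimizes instead the vicinal risk
\[
\R_\nu f:=\int f\,d\Pv ,
\]
where $\Pv=\Pv[\Z]$ is a probability measure built from the sample. The following are five ways to build it. In each, $\V(\cdot)$ is a probability measure on $\mathcal{Z}$ determined by its arguments, and $\z_{n,j}$ is the $j$-th nearest neighbor of $\z_n$ among the other samples.
\begin{enumerate}[(a)]
\item {\it Fixed vicinities:} $\Pv=\frac1N\sum_n\V(\z_n)$, for instance Gaussians of a prescribed width.
\item {\it Pairwise vicinities:} $\Pv=\frac1{N^2}\sum_{n,i}\V(\z_n,\z_i)$, for instance mixup \citep{mixup}.
\item {\it $k$-nearest-neighbor vicinities:} $\Pv=\frac1N\sum_n\V(\z_n,\z_{n,1},\dots,\z_{n,k})$, for instance balls or Gaussians whose width is set by the distance to nearby samples \citep{vapnik}.
\item {\it SMOTE-type vicinities} \citep{smote}: $\Pv=\frac1{Nk}\sum_n\sum_{j\le k}\V(\z_n,\z_{n,j})$.
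\item {\it Spanning-tree vicinities:} $\Pv=\frac1{N-1}\sum\V(\{\z_n,\z_i\})$, summed over the edges of the minimal spanning tree of the sample.
\end{enumerate}
Only in (a) are the summands independent in general. In this paper, a {\it vicinal distribution} is any measurable map $\Z\mapsto\Pv[\Z]$ into the probability measures on $\mathcal{Z}$.

\subsection{Generalization Bounds for VRM}

For a signed measure $\mu$, write $\mu f=\int f\,d\mu$ and $\|\mu\|_\F=\sup_{f\in\F}|\mu f|$. Let $\Q:=\E\Pv$. Define the bias and the uniform fluctuation of the vicinal risk by
\[
\Omega_\nu(f):=\R f-\Q f,\qquad
\Gamma_\nu:=\sup_{f\in\F}\big|\R f-\R_\nu f-\Omega_\nu(f)\big|=\|\Pv-\Q\|_\F .
\]

For model (a), the main theorem of \citet{zht} states that, for $N\ge8/\xi^2$ and with probability at least $1-t$,
\begin{equation}\label{eq:old}
\sup_{f\in\F}\{\R f-\R_\nu f\}\le4\Omega_\nu+\sqrt{\frac{32\big(\log\E\mathcal{N}+\log(2/t)\big)}{N}} .
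\end{equation}
Here $\mathcal{N}$ is the size of a minimal $\xi/4$-cover of a difference class, and $\Omega_\nu$ is the largest bias over that cover. They relate $\mathcal{N}$ to the complexity of $\F$ under a Lipschitz condition on the vicinity, and they leave Rademacher-based bounds to future work. The coefficient $4$ needs correction when $\Omega_\nu<0$. If $\F=\{f\}$, $\mathrm{P}$ is a point mass where $f=0$, and $\V$ is a point mass where $f=1$, then the left-hand side of \eqref{eq:old} is $-1$ and the right-hand side tends to $-4$. Our bounds carry the bias with coefficient $1$, and we use no result of that paper.

Several special cases are understood. In model (a), classical symmetrization applies to the smoothed class; see \citet{chen} for group averaging. Model (b) reduces to a $U$-process \citep{clv}. \citet{mp} extend symmetrization to Lipschitz statistics of the sample, and recover the usual rate when mixed second differences are of order $1/N^2$. In models (c)--(e) these differences can be of order $1/N$. For SMOTE, \citet{ahmad} bound bias and fluctuation together by a Rademacher term plus a term of order at least $(k/N)^{1/K}$. They assume that $\F$ is uniformly Lipschitz and that $\mathrm{P}$ gives enough mass to small balls. We keep the bias exact, and bound the fluctuation with neither assumption.

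\subsection{Overview of Main Results}

We attach to every vicinal distribution an effective sample size $N_\nu$, and show that the distribution-free bounds for ERM carry over with $N_\nu$ in place of $N$. Let $\Rad_n(\F)$ be the worst-case Rademacher complexity and let $m=\lceil N_\nu\rceil$. Theorem~\ref{thm:main} gives
\[
\E\Gamma_\nu\le C\,\Rad_m(\F)\log^2\frac{\e}{\Rad_m(\F)}
\]
for every class and every vicinal distribution. It also gives logarithm-free bounds when $\Rad_n(\F)$ decays polynomially or when the vicinities are local. Theorem~\ref{thm:lower} shows that the order $\Rad_m(\F)$ cannot be improved, and determines the worst case of model (c) with $k=1$ for every class.

Our starting point is the dimension-free Pisier inequality of \citet{ivv}. It readily gives a bound of order $\sqrt{N/N_\nu}\,\Rad_N(\F)$, which is the right one for classes with rate $n^{-1/2}$. For richer classes this bound may diverge although $N_\nu\to\infty$. The main new step is to select the approximating functions from a small auxiliary sample drawn from the vicinal distribution, and to control the dependence that this selection creates.

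Section~\ref{sec:size} defines the effective sample size, and Section~\ref{sec:diff} introduces the complexity measures. Section~\ref{sec:main} contains the upper and lower bounds, and Section~\ref{sec:con} concludes. Appendix~\ref{app:ineq} collects the inequalities that we need, and Appendix~\ref{app:proof} proves the main results. Throughout, $c$ and $C$ are positive absolute constants whose values may change. We take $\F$ countable, so that every selection below can be made measurably by choosing the first admissible item in an enumeration.

\section{Effective Sample Size}\label{sec:size}

Let $\Z'$ be a ghost sample, that is, an independent copy of $\Z$. For $S\subset\{1,\dots,N\}$, let $\Z^S$ be $\Z$ with $\z_n$ replaced by $\z'_n$ for all $n\in S$. For a signed measure $\mu$ of total mass zero, put $\|\mu\|=\sup_A|\mu(A)|$. Then $|\mu f|$ is at most $\|\mu\|$ times the oscillation $\sup f-\inf f$.

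\begin{definition}[Effective Sample Size]
Let $D_n:=\Pv[\Z]-\Pv[\Z^{\{n\}}]$. The effective sample size of $\Pv$ is
\[
N_\nu:=\Big(\sum_{n=1}^N\E\|D_n\|^2\Big)^{-1}.
\]
\end{definition}

Our upper bounds use only the inequality $\sum_n\E\|D_n\|^2\le1/N_\nu$. They therefore remain valid when $N_\nu$ is replaced by any smaller positive number, and we assume $N_\nu<\infty$. The next two conditions are optional. The first gives exponential tails, and the second removes a logarithm.

\begin{definition}[Regularity and Locality]
We call $\Pv$ {\bf $N_0$-regular} if there are probability measures $\Pv^{-n}$, each depending only on $(\z_i)_{i\ne n}$, such that $c_n:=\|\Pv-\Pv^{-n}\|$ satisfies, almost surely,
\[
\max_nc_n\le1/N_0\qquad\text{and}\qquad\sum_nc_n^2\le1/N_0 .
\]
Let $a_n\in[0,1]$ be the density of the positive part $D_n^+$ with respect to $\Pv$. For $\gamma>0$ and $\rho\ge1$, we call $\Pv$ {\bf $(\gamma,\rho)$-local} if
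\[
\max_n\|D_n\|\le\gamma\ \text{ almost surely}\qquad\text{and}\qquad\E\int\Big(\sum_na_n\Big)^2d\Pv\le\rho^2 .
\]
\end{definition}

Locality says that one sample moves at most mass $\gamma$, and that a typical vicinal point is sensitive to at most about $\rho$ samples. It implies $N_\nu\ge1/(\gamma\rho)$, since $\|D_n\|=\int a_n\,d\Pv$. Regularity implies $N_\nu\ge N_0/4$ by the triangle inequality.

Let $\tau_K\ge2$ be the strict kissing number, that is, the largest number of unit vectors in $\mathbb{R}^K$ whose pairwise angles all exceed $60^\circ$.

\begin{proposition}\label{pro:ex}
Let $N\ge k+2\ge3$. In models (c)--(e), assume that the pairwise Euclidean distances between samples are almost surely distinct, as holds when $\mathrm{P}$ has a density. For every choice of $\V$, the models are regular, and models (a)--(c) are local, with the following parameters.
\begin{center}
\renewcommand{\arraystretch}{1.25}
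\begin{tabular}{c|ccccc}
 &(a)&(b)&(c)&(d)&(e)\\ \hline
$N_0$&$N$&$N/4$&$N/(4k^2\tau_K)$&$N/(4\tau_K)$&$N/(4\tau_K)$\\
$(\gamma,\rho)$&$(1/N,1)$&$(2/N,2)$&$(3k\tau_K/N,4k)$&&
\end{tabular}
\end{center}
\end{proposition}

Thus $N_\nu$ is at least proportional to $N$ in all five models. If distances are computed from the inputs alone, the same proof gives $\tau_I$ in place of $\tau_K$.

\section{Difference Function Classes}\label{sec:diff}

Since $\Gamma_\nu$ is unchanged when constants are added to the functions, we measure complexity through differences. With independent uniform signs $\sigma_i$, define
\[
\Rad_n(\F):=\sup_{\bu_i,\bu'_i\in\mathcal{Z}}\ \E\sup_{f\in\F}\Big|\frac1n\sum_{i=1}^n\sigma_i\big(f(\bu_i)-f(\bu'_i)\big)\Big| .
\]
This is at most twice the usual worst-case Rademacher complexity with absolute values. The sequence $n\Rad_n(\F)$ is subadditive. It is also nondecreasing, since one may add a pair with $\bu_i=\bu_i'$. Moreover $\Rad_1(\F)$ is the supremum of the oscillations in $\F$, so $\Gamma_\nu\le\Rad_1(\F)\le1$.

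Covers are taken inside the class being covered, and the $\ell_1$ and $\ell_2$ norms are normalized by the number of coordinates. The uniform entropy number $\mathcal{N}_1(\F,\xi,n)$ is the largest $\ell_1$ covering number of $\F$ at radius $\xi$ over sequences of at most $n$ points.

The difference function class of $\Pv$ is the random set
\[
\mathcal{P}:=\big\{(ND_1f,\dots,ND_Nf):f\in\F\big\}\subset\mathbb{R}^N .
\]
In model (a) its coordinates are $\V(\z_n)f-\V(\z'_n)f$. It differs from the class of \citet{zht} in that both terms are smoothed and the ghosts are paired by index.

\begin{proposition}\label{pro:diff}
For every vicinal distribution and every $\xi>0$,
\[
\E\Gamma_\nu\le\frac{\pi\xi}2+\pi\sqrt{\frac{\E\log\big(2\mathcal{N}(\mathcal{P},\xi,\ell_2)\big)}{N_\nu}}
\qquad\text{and}\qquad
\E\Gamma_\nu\le2\pi\sqrt{\frac N{N_\nu}}\;\Rad_N(\F).
\]
\end{proposition}

This is Lemma~\ref{lem:sym} applied to $\Pv$. The first bound is distribution-dependent and benefits from any reduction of complexity by smoothing. The second has the weakness mentioned above. If $\Rad_n(\F)$ is of order $n^{-\theta}$ with $\theta<1/2$, it exceeds $N_\nu^{-\theta}$ by the factor $(N/N_\nu)^{1/2-\theta}$, and it does not tend to zero when $N_\nu\le N^{1-2\theta}$. The next section removes this loss.

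\section{Main Results}\label{sec:main}

We first state the generalization bounds and then examine their sharpness.

\subsection{Generalization Bounds for Sample-Dependent Vicinities}

\begin{theorem}\label{thm:main}
Let $\F$ have range $[0,1]$, let $\Pv$ be any vicinal distribution, and put $m=\lceil N_\nu\rceil$. For $t\in(0,1)$, with probability at least $1-t$, all $f\in\F$ satisfy
\begin{equation}\label{eq:tail}
\big|\R f-\R_\nu f-\Omega_\nu(f)\big|\le\E\Gamma_\nu+\frac1{\sqrt{2tN_\nu}} .
\end{equation}
If $\Pv$ is $N_0$-regular, the last term may be replaced by $2\sqrt{\log(1/t)/N_0}$. The expectation obeys the following bounds.
\begin{enumerate}[(i)]
\item With no further assumption (and with $0\log^2(\e/0)=0$),
\[
\E\Gamma_\nu\le C\,\Rad_m(\F)\log^2\frac{\e}{\Rad_m(\F)} .
\]
\item If $\Rad_n(\F)\le An^{-\theta}$ for all $n\ge1$, where $0<\theta\le1/2$, then
\[
\E\Gamma_\nu\le C_\theta AN_\nu^{-\theta},
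\]
where $C_\theta$ depends only on $\theta$.
\item If $\Pv$ is $(\gamma,\rho)$-local, then
\[
\E\Gamma_\nu\le60\,\Rad_{\lceil1/(\gamma\rho)\rceil}(\F).
\]
\item For every $\xi>0$,
\[
\E\Gamma_\nu\le12\xi+11\sqrt{\frac{\log\big(2\mathcal{N}_1(\F,\xi,2m)\big)}{N_\nu}} .
\]
\end{enumerate}
\end{theorem}

Part (iv) is the counterpart of the distribution-free form of \eqref{eq:old}, with $N_\nu$ replaced by $N$ in model (a). The resulting bound is two-sided, charges each function its own bias, and needs no Lipschitz condition. Parts (i)--(iii) are bounds of the Rademacher type asked for by \citet{zht}. Each part also gives an oracle inequality, because a minimizer $f_\nu$ of the vicinal risk satisfies
\[
\R f_\nu-\R f\le\Omega_\nu(f_\nu)-\Omega_\nu(f)+2\Gamma_\nu\qquad\text{for all }f\in\F .
\]

A class with range $[0,1]$ and pseudo-dimension $d\ge1$ has $\Rad_n(\F)\le C\sqrt{d/n}$ \citep[Theorem 2.6.7 and Corollary 2.2.8]{vw}. Part (ii) therefore yields the following.

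\begin{corollary}
If $\F$ has pseudo-dimension $d\ge1$ and $\Pv$ is $N_0$-regular, then with probability at least $1-t$,
\[
\sup_{f\in\F}\{\R f-\R_\nu f\}\le\sup_{f\in\F}\Omega_\nu(f)+C\sqrt{\frac{d+\log(1/t)}{N_0}} .
\]
\end{corollary}

Under the assumptions of Proposition~\ref{pro:ex}, the last term is at most $C\sqrt{\tau_K(d+\log(1/t))/N}$ for nearest-neighbor radii, for spanning-tree vicinities, and for SMOTE with any number of neighbors. This includes the $0$--$1$ loss.

\subsection{Analysis of Sharpness}

\begin{theorem}\label{thm:lower}
Let $\F$ be any class with range $[0,1]$.
\begin{enumerate}[(i)]
\item For every integer $1\le m\le N$, there are a distribution $\mathrm{P}$ and a $(1/m,1)$-local vicinal distribution, hence one with $N_\nu\ge m$, such that $\E\Gamma_\nu\ge\Rad_m(\F)/4$.
\item Suppose that $\mathcal{Z}$ has nonempty interior in $\mathbb{R}^K$ and $N\ge\tau_K+2$. In model (c) with $k=1$,
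\[
c\,\Rad_{\lceil N/\tau_K\rceil}(\F)\le\sup_{\mathrm{P},\V}\E\Gamma_\nu\le C\,\Rad_{\lceil N/\tau_K\rceil}(\F),
\]
where $\mathrm{P}$ ranges over the distributions with a density and $\V$ over all vicinity functions.
\end{enumerate}
\end{theorem}

By the first parts of Theorems~\ref{thm:main} and~\ref{thm:lower}, the condition $N_\nu\to\infty$ forces $\E\Gamma_\nu\to0$ if and only if $\Rad_n(\F)\to0$. These are the classes for which ERM has distribution-free uniform convergence. The second part of Theorem~\ref{thm:lower} gives the cost of letting a vicinity depend on one neighbor: in the worst case, the sample size is divided by $\tau_K$.

\begin{remark}
Concentration of each $\R_\nu f$ and small covering numbers do not suffice for sample-dependent vicinities. For a prime $q$, let $\mathrm{P}$ be uniform on $\mathbb{F}_q^2$, write $\z_1=(a,b)$, and let $\Pv$ be uniform on the line $\{(x,ax+b):x\in\mathbb{F}_q\}$. Pairwise independence gives $\mathrm{Var}(\R_\nu f)\le1/(4q)$ for every $f$ with range $[0,1]$. Yet the indicators of lines, a class of VC dimension $2$, have $\Gamma_\nu\ge1-1/q$. In this example $N_\nu$ is close to $1$ for large $q$.
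\end{remark}

\section{Conclusion}\label{sec:con}

We have extended the generalization bounds for VRM to vicinal distributions that depend arbitrarily on the sample. The bias enters with coefficient one, and the fluctuation is controlled by the complexity of the original class at the effective sample size. The dependence on this size is optimal up to a constant for polynomial rates, and up to a squared logarithm for all classes. For nearest-neighbor vicinities, the worst-case order is determined for every class.

We do not know whether the logarithm in Theorem~\ref{thm:main}(i) is necessary. Our lower bounds concern the worst case, and a particular vicinal distribution may fluctuate less than $N_\nu$ indicates. Estimating the bias $\Omega_\nu(f)$ requires assumptions on $\mathrm{P}$ or $\F$ and is a separate problem.

\appendix

\section{Useful Inequalities}\label{app:ineq}

This appendix contains the symmetrization, decoupling, approximation and concentration inequalities used in the proofs. We abbreviate $\Rad_n(\F)$ to $\Rad_n$.

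\subsection{Symmetrization Inequalities}

The first lemma is the standard reduction of weighted sums to equal weights from the theory of type $2$. The link between type $2$ and VC classes is due to \citet{pisier}.

\begin{lemma}\label{lem:weight}
For all $w\in\mathbb{R}^n$ and all points $\bu_i,\bu_i'$, with $t_i(f)=f(\bu_i)-f(\bu'_i)$,
\[
\E\sup_{f\in\F}\Big|\sum_{i=1}^n\sigma_iw_it_i(f)\Big|\le2\sqrt{2n}\,\Big(\sum_iw_i^2\Big)^{1/2}\Rad_n .
\]
\end{lemma}

\pf{Proof} Assume $\sum_iw_i^2=1$. Let the $B_i$ be independent sums of $\lceil nw_i^2\rceil$ independent signs. At most $2n$ signs occur, so $\E\sup_f|\sum_iB_it_i(f)|\le2n\Rad_{2n}\le2n\Rad_n$. The variable $B_i$ is distributed as $\sigma_i|B_i|$, and Khintchine's inequality gives $\E|B_i|\ge|w_i|\sqrt{n/2}$. Apply Jensen's inequality to the $|B_i|$, and then the contraction principle. \done

The next lemma follows from Theorem 1.2 of \citet{ivv}. We include a proof, in which \eqref{eq:ivv} is their interpolation identity written in terms of ghost samples.

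\begin{lemma}\label{lem:sym}
Let $\Z\mapsto T[\Z]$ be a bounded measurable map into the signed measures of a fixed total mass. Define $D_n$ and $\mathcal{P}$ with $T$ in place of $\Pv$, and let $v=\sum_n\E\|D_n\|^2$. If the functions in $\F$ have oscillation at most $1$, then for $\xi\ge0$,
\begin{align}
\E\|T-\E T\|_\F&\le\frac{\pi\xi}2+\pi\sqrt{v\,\E\log\big(2\mathcal{N}(\mathcal{P},\xi,\ell_2)\big)},\label{eq:cov}\\
\E\|T-\E T\|_\F&\le2\pi\sqrt{Nv}\;\Rad_N .\label{eq:rad}
\end{align}
\end{lemma}

\pf{Proof} Let $W=(\Z,\Z')$, and let $W^S$ be $W$ with $\z_n$ and $\z'_n$ exchanged for $n\in S$. For $s\in(0,1)$, let $S$ contain each index independently with probability $s$. Put $\eta_n=1/(2s)$ if $n\in S$ and $\eta_n=-1/(2(1-s))$ otherwise. Then
\[
\E\eta_n=0,\qquad\E|\eta_n|=1,\qquad b(s):=\sqrt{\E\eta_n^2}=\frac1{2\sqrt{s(1-s)}},\qquad\int_0^1b(s)\,ds=\frac\pi2 .
\]
We have $\eta_nD_n(W^S)=|\eta_n|\big(T[\Z^{S\cup\{n\}}]-T[\Z^{S\setminus\{n\}}]\big)$, and the bracket does not depend on whether $n\in S$. Hence $\E_S\sum_n\eta_nD_n(W^S)$ is the derivative of $s\mapsto\E_ST[\Z^S]$, and
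\begin{equation}\label{eq:ivv}
T[\Z']-T[\Z]=\int_0^1\E_S\sum_n\eta_nD_n(W^S)\,ds .
\end{equation}
The variable $W^S$ is independent of $S$ and distributed as $W$. By Jensen's inequality,
\[
\E\|T-\E T\|_\F\le\int_0^1\E\Big\|\sum_n\eta_nD_n\Big\|_\F ds,
\]
with $\eta$ independent of $W$. Let $\eta'$ be an independent copy of $\eta$ and put $\zeta_n=|\eta_n-\eta'_n|$, so that $\E\zeta_n^2=2b(s)^2$. For any subclass determined by $W$, replacing $\eta_n$ by $\sigma_n\zeta_n$ can only increase the expected supremum.

For \eqref{eq:cov}, first pass to a minimal $\xi$-cover of $\mathcal{P}$, of size $\mathcal{N}$. By the Cauchy--Schwarz inequality this costs at most $\xi b(s)$. Since $|D_nf|\le\|D_n\|$, the maximal inequality for sub-Gaussian variables bounds the contribution of the cover by
\[
\E\Big(2\log(2\mathcal{N})\sum_n\zeta_n^2\|D_n\|^2\Big)^{1/2}\le2b(s)\sqrt{v\,\E\log(2\mathcal{N})} .
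\]
For \eqref{eq:rad}, write $D_nf=\|D_n\|\,\E[f(\bu_n)-f(\bu'_n)\mid W]$, where $\bu_n$ and $\bu'_n$ are drawn from the normalized positive and negative parts of $D_n$. Jensen's inequality and Lemma~\ref{lem:weight} bound the integrand by
\[
2\sqrt{2N}\,\Rad_N\,\E\Big(\sum_n\zeta_n^2\|D_n\|^2\Big)^{1/2}\le4b(s)\sqrt{Nv}\,\Rad_N .
\]
Integration over $s$ gives both claims. \done

\subsection{Decoupling Inequalities}

Put $\mu[\Z]=(\Pv[\Z]+\Q)/2$. With $[j]=\{1,\dots,j\}$, define
\begin{equation}\label{eq:w}
w_j:=\Pv[\Z^{[j-1]}]-\Pv[\Z^{[j]}],\qquad\text{so that}\qquad\sum_{j=1}^Nw_j=\Pv[\Z]-\Pv[\Z'] .
\end{equation}
The measure $w_j$ is distributed as $D_j$, and it changes sign when $\z_j$ and $\z_j'$ are exchanged.

The following lemma is a mean-square version of the principle that a selection which is stable in total variation does not overfit a low-sensitivity statistic \citep{bassily}. The exchange argument is the one behind the covariance identity of \citet{chatterjee}.

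\begin{lemma}\label{lem:dec}
Given $\Z$, let $\U$ consist of $n$ i.i.d.\ points from $\mu[\Z]$. Let $\Lambda(\U)$ be a finite class determined by $\U$ alone, with $\log(2|\Lambda(\U)|)\le H$, whose members have oscillation at most $\beta$. Then
\[
\E\|\Pv-\Q\|_{\Lambda(\U)}\le\beta\Big(\pi\sqrt{\frac H{N_\nu}}+\frac n{2N_\nu}\Big).
\]
\end{lemma}

\pf{Proof} Let $G(\Z,\U)=\|\Pv[\Z]-\Q\|_{\Lambda(\U)}$. The ghost sample is independent of $\U$, so \eqref{eq:cov} with $\xi=0$ gives $\E G(\Z',\U)\le\beta\pi\sqrt{H/N_\nu}$.

Put $G_j=G(\Z^{[j-1]},\cdot)-G(\Z^{[j]},\cdot)$. Then $|G_j|\le\beta\|w_j\|$, and exchanging $\z_j$ with $\z_j'$ changes the sign of $G_j$. Therefore
\begin{align*}
\E G(\Z,\U)-\E G(\Z',\U)&=\sum_j\E\int G_j\,d\mu[\Z]^{\otimes n}
=\frac12\sum_j\E\int G_j\,d\big(\mu[\Z]^{\otimes n}-\mu[\Z^{\{j\}}]^{\otimes n}\big)\\
&\le\beta\sum_j\E\Big[\|w_j\|\cdot\frac n2\|D_j\|\Big]\le\frac{\beta n}{2N_\nu}.
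\end{align*}
The last line uses the subadditivity of total variation over products, and then the Cauchy--Schwarz inequality. \done

\subsection{Approximation Inequalities}

The next lemma is a form of the classical double-sample argument. We write $\widehat\U$ for the empirical measure of $\U$.

\begin{lemma}\label{lem:net}
Let $\U$ consist of $n$ i.i.d.\ points from a probability measure $\mu$. Let $\mathcal{H}$ be a countable class, and fix $f\in\mathcal{H}$.
\begin{enumerate}[(i)]
\item If $\mathcal{H}$ has range $[0,1]$ and has an $\ell_1$ cover of radius $\xi$ and size at most $\e^H$ on any $2n$ points, then
\[
\E\sup\big\{\mu|f-h|:h\in\mathcal{H},\ \widehat\U|f-h|\le\xi\big\}\le6\xi+3H/n .
\]
\item If $\mathcal{H}$ has a sup-norm cover of radius $\xi$ and size at most $\e^H$ on any $2n$ points, then
\[
\E\sup\big\{\mu(|f-h|>3\xi):h\in\mathcal{H},\ |f-h|\le\xi\text{ on }\U\big\}\le3H/n .
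\]
\end{enumerate}
\end{lemma}

\pf{Proof} Let $\U'$ be an independent copy of $\U$. By Jensen's inequality we may replace $\mu$ by $\widehat\U'$ inside both suprema. Condition on the unordered pairs $\{\bu_i,\bu'_i\}$, and fix a cover on these points. For $x,x'\in[0,1]$,
\[
\tfrac12\big(\e^{(x'-2x)/3}+\e^{(x-2x')/3}\big)\le1,
\]
since the left-hand side is convex and the inequality holds at the four corners. Thus every fixed $[0,1]$-valued $\phi$ satisfies $\E\exp\big(\frac n3(\widehat\U'-2\widehat\U)\phi\big)\le1$. For at most $\e^H$ such functions, it follows that
\begin{equation}\label{eq:offset}
\E\max_\phi(\widehat\U'-2\widehat\U)\phi\le3H/n .
\end{equation}
Let $\widetilde h$ be a cover element within $\xi$ of $h$. In (i), take $\phi=|f-\widetilde h|$. Since $(\widehat\U+\widehat\U')|h-\widetilde h|\le2\xi$, we get $\widehat\U'|f-h|\le6\xi+(\widehat\U'-2\widehat\U)\phi$. In (ii), take $\phi=\mathbf{1}\{|f-\widetilde h|>2\xi\}$. This function vanishes on $\U$ and dominates $\mathbf{1}\{|f-h|>3\xi\}$ on $\U'$. In both cases \eqref{eq:offset} finishes the proof. \done

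A finite set is $u$-shattered by $\mathcal{H}$ if there is a function $r$ on it such that, for each subset, some $h\in\mathcal{H}$ satisfies $h\ge r+u$ on the subset and $h\le r-u$ on its complement. Let $\fat(\mathcal{H},u)$ be the largest size of such a set. We use the following fixed-scale consequence of \citet[Theorem 4.4]{rv}.

\begin{lemma}\label{lem:rv}
There are absolute constants $c_0\in(0,1)$ and $C$ with the following property. If $\mathcal{H}$ has range $[-1,1]$, $\fat(\mathcal{H},c_0)\le d$ and $1\le d\le n$, then on any set of at most $n$ points, $\mathcal{H}$ has a sup-norm cover of radius $1/6$ and size at most $\exp\big(Cd\log^2(\e^2n/d)\big)$.
\end{lemma}

\subsection{Concentration Inequalities}

\begin{lemma}\label{lem:conc}
For $u>0$, we have $\mathbb{P}\{\Gamma_\nu>\E\Gamma_\nu+u\}\le1/(2N_\nu u^2)$. If $\Pv$ is $N_0$-regular, this probability is also at most $\exp(-N_0u^2/4)$.
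\end{lemma}

\pf{Proof} Replacing $\z_n$ by $\z_n'$ changes $\Gamma_\nu$ by at most $\|D_n\|$. The Efron--Stein and Chebyshev inequalities give the first claim.

For the second, let $\Gamma^{-n}=\|\Pv^{-n}-\Q\|_\F$. It does not depend on $\z_n$, and $|\Gamma_\nu-\Gamma^{-n}|\le c_n$. The modified logarithmic Sobolev inequality \citep[Theorem 6.6]{blm} states that
\[
\mathrm{Ent}(\e^{\lambda\Gamma_\nu})\le\sum_n\E\big[\e^{\lambda\Gamma_\nu}\varphi\big(-\lambda(\Gamma_\nu-\Gamma^{-n})\big)\big],\qquad\varphi(x)=\e^x-x-1 .
\]
As $\varphi(x)\le x^2$ for $|x|\le1$, the right-hand side is at most $(\lambda^2/N_0)\,\E\e^{\lambda\Gamma_\nu}$ for $0<\lambda\le N_0$. Herbst's argument gives $\log\E\e^{\lambda(\Gamma_\nu-\E\Gamma_\nu)}\le\lambda^2/N_0$ in that range. For $u\le1$, apply Markov's inequality with $\lambda=N_0u/2$. For $u>1$ the event is empty. \done

\section{Proofs of Main Results}\label{app:proof}

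We prove Proposition~\ref{pro:ex}, Theorem~\ref{thm:main} and Theorem~\ref{thm:lower} in this order.

\subsection{Proof of Proposition \ref{pro:ex}}

\pf{Degrees} Let $\deg_n$ be the number of samples that have $\z_n$ among their $k$ nearest neighbors, so that $\sum_n\deg_n=kN$. The classical cone argument \citep[see][]{dgl} gives $\deg_n\le k\tau_K$, as follows. Among these samples, select the one farthest from $\z_n$, say $\z$. Any other one whose direction from $\z_n$ is within $60^\circ$ of that of $\z$ is closer to $\z$ than $\z_n$ is, so there are at most $k-1$ of them. Remove them together with $\z$, and repeat. The selected directions have pairwise angles above $60^\circ$, so there are at most $\tau_K$ rounds.

An edge belongs to the minimal spanning tree exactly when no path of shorter edges joins its endpoints. Hence tree edges with a common endpoint make an angle above $60^\circ$, and the tree degrees $\deg'_n$ are at most $\tau_K$. Moreover, deleting $\z_n$ preserves every tree edge not incident to it.

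\pf{Regularity} To define $\Pv^{-n}$, apply the same rule to the sample without $\z_n$, keep the original weight of each term, and put the missing mass at a fixed point. In models (a)--(e), $c_n$ is then at most
\[
\frac1N,\qquad\frac2N,\qquad\frac{1+\deg_n}N,\qquad\frac{1+\deg_n/k}N,\qquad\frac{\deg'_n}{N-1},
\]
respectively. The sums of these bounds over $n$ are $1$, $2$, $1+k$, $2$ and $2$. The values of $N_0$ follow from $\sum_nc_n^2\le(\max_nc_n)\sum_nc_n$.

\pf{Locality} Write $\Pv=\sum_\alpha p_\alpha\V_\alpha$ as in the definition of the model. Let $A_n$ be a set of terms outside which nothing changes when $\z_n$ is replaced by $\z_n'$, and let $s_\alpha=|\{n:\alpha\in A_n\}|$. Then $D_n^+\le\sum_{\alpha\in A_n}p_\alpha\V_\alpha$. Together with Jensen's inequality, this gives
\[
\|D_n\|\le\sum_{\alpha\in A_n}p_\alpha,\qquad\int\Big(\sum_na_n\Big)^2d\Pv\le\sum_\alpha p_\alpha s_\alpha^2 .
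\]
In (a) and (b), take for $A_n$ the terms that contain $\z_n$. The stated parameters follow.

In (c), let $A_n$ consist of $n$ and all $i$ that have the $n$-th point among their $k$ nearest neighbors in $\Z$ or in $\Z^{\{n\}}$. Then $|A_n|\le1+2k\tau_K\le3k\tau_K$. Also $s_i\le1+k+B_i$, where $B_i$ counts the ghosts $\z'_n$, $n\ne i$, that are closer to $\z_i$ than $\z_{i,k}$ is.

Order the $N-1$ other samples and their $N-1$ ghosts by distance from $\z_i$. The resulting pattern of samples and ghosts is uniformly distributed, and $B_i$ is the total length of the first $k$ (possibly empty) runs of ghosts. The run lengths are exchangeable, and the first is at least $l$ with probability at most $2^{-l}$. Each therefore has second moment at most $3$. Thus $(\E s_i^2)^{1/2}\le1+k+\sqrt3k\le4k$. \done

\subsection{Proof of Theorem \ref{thm:main}}

Inequality \eqref{eq:tail} and its exponential version are Lemma~\ref{lem:conc}. We prove (iv) first, then refine its proof to obtain (i) and (ii), and end with (iii). Building a cover from a small subsample in order to keep it stable is an idea used for stable prediction by \citet{df}.

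Fix $\epsilon>0$, which is sent to zero at the end of each argument. Let $f_*\in\F$ be a function of $\Z$ with $|(\Pv-\Q)f_*|\ge\Gamma_\nu-\epsilon$. With $\mu=\mu[\Z]$, every bounded $g$ satisfies
\begin{equation}\label{eq:split}
\Gamma_\nu\le\epsilon+2\mu|f_*-g|+|(\Pv-\Q)g| .
\end{equation}

\pf{Proof of (iv)} Let $H=\log(2\mathcal{N}_1(\F,\xi,2m))$. Since $\Gamma_\nu\le1$, we may assume $H\le N_\nu$. Put $n=\lceil\sqrt{HN_\nu}\rceil$. Then $n\le m$, and $n\le2\sqrt{HN_\nu}$ because $H\ge\log2$.

Draw $\U$ from $\mu^{\otimes n}$, and let $\Lambda(\U)$ be a minimal $\xi$-cover of $\F$ in $\ell_1(\U)$. Use \eqref{eq:split} with a cover element $g$ within $\xi$ of $f_*$. Lemma~\ref{lem:net}(i), applied conditionally on $\Z$, and Lemma~\ref{lem:dec} give
\[
\E\Gamma_\nu\le12\xi+\frac{6H}n+\pi\sqrt{\frac H{N_\nu}}+\frac n{2N_\nu}\le12\xi+(7+\pi)\sqrt{\frac H{N_\nu}} .
\]
This proves (iv). \done

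For the multiscale version, define the continuous increasing function
\[
\psi(x)=\sqrt x\,\log(\e^2/x)\quad(0<x\le1),\qquad\psi(x)=2\sqrt x\quad(x>1).
\]

\begin{lemma}\label{lem:chain}
Let $\xi_l=2^{-l}$, $d_l=1+\fat(\F,c_0\xi_l)$ and $\psi_l=\psi(d_l/N_\nu)$. For every integer $L\ge0$,
\[
\E\Gamma_\nu\le C\Big(\xi_L+\sum_{l=1}^L\xi_l\psi_l\Big).
\]
\end{lemma}

\pf{Proof} The case $L=0$ is trivial. We may assume $d_l\le N_\nu$ for all $l\le L$. Indeed, if $l$ is the first level at which this fails, then $\xi_{l-1}\le\xi_l\psi_l$, and the claim for $l-1$ implies the claim for $L$.

{\it Step 1: the covers.} Put $n_l=\lceil N_\nu\psi_l\rceil$, so that $d_l\le n_l\le2N_\nu\psi_l\le4N_\nu$. Given $\Z$, draw independent blocks $\U_1,\dots,\U_L$, where $\U_l$ consists of $n_l$ i.i.d.\ points from $\mu$.

Let $\langle\cdot\rangle_l$ denote truncation to $[-6\xi_l,6\xi_l]$. For a function $g$, set
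\[
\F_{l,g}=\{\langle f-g\rangle_l:f\in\F\}.
\]
Subtracting a fixed function and truncating do not increase the fat-shattering dimension. Apply Lemma~\ref{lem:rv} to $\F_{l,g}/(6\xi_l)$. On any set of at most $2n_l$ points, $\F_{l,g}$ has a sup-norm $\xi_l$-cover of size at most $\e^{H_l}/2$, where
\[
H_l=Cd_l\log^2(\e^2N_\nu/d_l)=CN_\nu\psi_l^2 .
\]
In particular,
\begin{equation}\label{eq:balance}
\frac{H_l}{n_l}+\sqrt{\frac{H_l}{N_\nu}}+\frac{n_l}{N_\nu}\le C\psi_l .
\end{equation}
Let $\Lambda_{l,g}$ be such a cover on $\U_l$. Starting from $\mathcal{G}_0=\{0\}$, define
\[
\Lambda_l=\bigcup_{g\in\mathcal{G}_{l-1}}\Lambda_{l,g},\qquad
\mathcal{G}_l=\{g+h:g\in\mathcal{G}_{l-1},\ h\in\Lambda_{l,g}\}.
\]
The class $\Lambda_l$ is determined by $\U_1,\dots,\U_l$ alone. Its members have oscillation at most $12\xi_l$, and $\log(2|\Lambda_l|)\le\sum_{i\le l}H_i$.

{\it Step 2: approximation of $f_*$.} Let $g_0=0$. Given $g_{l-1}$, choose $h_l\in\Lambda_{l,g_{l-1}}$ within $\xi_l$ of $\langle f_*-g_{l-1}\rangle_l$ on $\U_l$, and put $g_l=g_{l-1}+h_l$. Let
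\[
E_l=\big\{\z:|\langle f_*-g_{l-1}\rangle_l(\z)-h_l(\z)|>3\xi_l\big\}.
\]
Conditionally on $\Z$ and the earlier blocks, both $f_*$ and $g_{l-1}$ are fixed. Lemma~\ref{lem:net}(ii) and \eqref{eq:balance} therefore give $\E\mu(E_l)\le C\psi_l$.

Outside $E_1\cup\dots\cup E_l$ we have $|f_*-g_l|\le3\xi_l$. This follows by induction from $|f_*-g_0|\le3\xi_0$, because $3\xi_{l-1}=6\xi_l$ makes the truncation inactive. At a point whose first exceptional set is $E_l$,
\[
|f_*-g_L|\le6\xi_l+\sum_{i\ge l}6\xi_i\le18\xi_l .
\]
Consequently,
\begin{equation}\label{eq:approx}
\E\mu|f_*-g_L|\le3\xi_L+C\sum_{l=1}^L\xi_l\psi_l .
\end{equation}

{\it Step 3: the increments.} Apply Lemma~\ref{lem:dec} to $\Lambda_l$ and the first $l$ blocks. By \eqref{eq:balance},
\[
\E|(\Pv-\Q)g_L|\le\sum_{l=1}^L\E\|\Pv-\Q\|_{\Lambda_l}\le C\sum_{l=1}^L\xi_l\sum_{i\le l}\psi_i\le2C\sum_{i=1}^L\xi_i\psi_i .
\]
Insert this and \eqref{eq:approx} into \eqref{eq:split}. \done

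For (i) and (ii) we may assume $\Rad_1>0$. Subtract its infimum from each function and divide by $\Rad_1\le1$. This divides $\Gamma_\nu$, $A$ and all $\Rad_n$ by the same factor, and it does not increase the logarithm in (i). So we may assume $\Rad_1=1$, with range still $[0,1]$. Repeating a single pair $n$ times and using Khintchine's inequality then gives $\Rad_n\ge1/\sqrt{2n}$.

We compare shattering with Rademacher complexity in the usual way \citep[see][]{sst}. Suppose that $2q$ points are $u$-shattered with witness $r$, and arrange them in pairs $(\bu_i,\bu'_i)$. For each sign vector, some $f\in\F$ satisfies $\sigma_i(f(\bu_i)-f(\bu_i'))\ge2u+\sigma_i(r(\bu_i)-r(\bu_i'))$ for all $i$. Hence
\begin{equation}\label{eq:shatter}
\E\sup_{f\in\F}\Big|\sum_{i=1}^q\sigma_i\big(f(\bu_i)-f(\bu'_i)\big)\Big|\ge2uq .
\end{equation}

\pf{Proof of (i)} If $N_\nu\le1$, then $m=1$ and $\Gamma_\nu\le\Rad_1$. Otherwise $m\le2N_\nu$. Let $\Rad_m\le u\le1$. By \eqref{eq:shatter}, no $2m$ points are $u$-shattered, so $q=\lfloor\fat(\F,u)/2\rfloor<m$. Lemma~\ref{lem:weight}, with $n=m$ and $q$ weights equal to one, and \eqref{eq:shatter} give $2uq\le2\sqrt{2mq}\,\Rad_m$. Since $m\Rad_m^2\ge1/2$,
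\[
1+\fat(\F,u)\le2+\frac{4m\Rad_m^2}{u^2}\le\frac{16N_\nu\Rad_m^2}{u^2}.
\]
The claim is trivial if $4\Rad_m>c_0$. Otherwise let $L\ge0$ be the largest integer with $c_0\xi_L\ge4\Rad_m$. For $l\le L$ we have $d_l/N_\nu\le(4\Rad_m/(c_0\xi_l))^2\le1$, so
\[
\xi_l\psi_l\le C\Rad_m\log(\e/\Rad_m).
\]
Also $\xi_L\le C\Rad_m$ and $L\le\log_2(1/\Rad_m)$. Lemma~\ref{lem:chain} gives (i). \done

\pf{Proof of (ii)} For $\theta=1/2$, use Proposition~\ref{pro:diff}. Let $\theta<1/2$, and note that $A\ge\Rad_1=1$. By \eqref{eq:shatter}, a $u$-shattered set of $2q$ points has $2u\le Aq^{-\theta}$. Thus $1+\fat(\F,u)\le4(A/u)^{1/\theta}$ for $u\le1$.

Put $u_0=A(4/N_\nu)^\theta$. The claim is trivial if $u_0>c_0$. Otherwise let $L\ge0$ be the largest integer with $c_0\xi_L\ge u_0$. Then $d_l/N_\nu\le(u_0/(c_0\xi_l))^{1/\theta}\le2^{-(L-l)/\theta}$ for $l\le L$, and
\[
\sum_{l=1}^L\xi_l\psi_l\le\xi_L\sum_{i\ge0}2^{\,i-i/(2\theta)}\Big(2+\frac i\theta\Big).
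\]
The series converges because $\theta<1/2$. As $\xi_L<2u_0/c_0$, Lemma~\ref{lem:chain} gives (ii). \done

\pf{Proof of (iii)} Put $n=\lfloor1/(2\gamma\rho)\rfloor$ and $m'=\lceil1/(\gamma\rho)\rceil$. If $n=0$, then $m'\le2$ and $\Gamma_\nu\le\Rad_1\le2\Rad_{m'}$. Otherwise $n\le m'\le4n$, so $\Rad_n\le4\Rad_{m'}$. It therefore suffices to prove $\E\Gamma_\nu\le(2+4\pi)\Rad_n$.

{\it Step 1: selection from an auxiliary sample.} Given $W=(\Z,\Z')$, draw $\U$ from $\Pv^{\otimes n}$, where $\Pv=\Pv[\Z]$. Choose $f_\U\in\F\cup(-\F)$, as a function of $\U$ alone, with $(\widehat\U-\Q)f_\U\ge\|\widehat\U-\Q\|_\F-\epsilon$. Then
\[
\Gamma_\nu\le\epsilon+2\|\widehat\U-\Pv\|_\F+(\Pv-\Q)f_\U .
\]
Classical symmetrization, conditionally on $W$, gives $\E\|\widehat\U-\Pv\|_\F\le\Rad_n$. Since $\Z'$ is independent of $\U$, \eqref{eq:w} gives
\[
\E(\Pv-\Q)f_\U=\sum_j\E\,w_jf_\U .
\]

{\it Step 2: a change of measure.} Let $M_j$ be the normalized common part of $\Pv[\Z]$ and $\Pv[\Z^{\{j\}}]$, that is, $M_j=(\Pv-D_j^+)/(1-\|D_j\|)$. Exchanging $\z_j$ and $\z'_j$ preserves $M_j$ and changes the sign of $w_j$. Hence
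\[
\E\int w_jf_\U\,dM_j^{\otimes n}(\U)=0 .
\]
The density of $M_j^{\otimes n}$ with respect to $\Pv^{\otimes n}$ is
\[
\Pi_j(\U)=(1-\|D_j\|)^{-n}\prod_{i=1}^n\big(1-a_j(\bu_i)\big),
\]
and $\E[\Pi_j\mid W]=1$. Define the signed measure $T[\U]=\sum_j\Pi_j(\U)w_j$, which has total mass zero. We obtain
\begin{equation}\label{eq:T}
\E(\Pv-\Q)f_\U=\sum_j\E\big[(1-\Pi_j(\U))\,w_jf_\U\big]\le\E\big\|T-\E[T\mid W]\big\|_\F .
\end{equation}

{\it Step 3: symmetrization in the auxiliary sample.} Fix $W$ and put $s=\sum_ja_j$. We have $(1-\|D_j\|)^n\ge1-n\gamma\ge1/2$ and $\|w_j\|\le\gamma$ almost surely. Replacing $\bu_i$ by $\bu_i'$ thus changes $\Pi_j$ by at most $2(a_j(\bu_i)+a_j(\bu_i'))$, and it changes $T$ by at most $2\gamma(s(\bu_i)+s(\bu'_i))$ in norm.

Apply \eqref{eq:rad} to $T$ as a function of the $n$ independent points $\bu_i$, with $v\le16n\gamma^2\int s^2d\Pv$. The right-hand side of \eqref{eq:T} is at most
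\[
8\pi n\gamma\,\Rad_n\,\E\Big(\int s^2d\Pv\Big)^{1/2}\le8\pi n\gamma\rho\,\Rad_n\le4\pi\Rad_n .
\]
Together with Step 1, this proves (iii). \done

\subsection{Proof of Theorem \ref{thm:lower}}

For the value of $m$ in use, choose pairs $(\bu_i,\bu_i')$, $i\le m$, that attain at least $0.9\,\Rad_m$ in the definition of $\Rad_m$. Let $t_i=\delta_{\bu_i}-\delta_{\bu'_i}$. We will use that $\E\|X+x\|_\F\ge\E\|X\|_\F$ whenever $X$ is symmetric and $x$ is fixed.

\pf{Proof of (i)} Generate each sample by choosing a uniform index $i\le m$, and then $\bu_i$ or $\bu_i'$ by a fair coin. Let $\Pv$ be the empirical measure of the first $m$ samples. It is $(1/m,1)$-local.

Let $I_i$ indicate that index $i$ occurs among these samples. Condition on the indices, and on all coins except the first one for each index that occurs. Then $\Pv-\Q$ is a fixed measure plus $\frac1{2m}\sum_i\sigma_iI_it_i$. The $I_i$ have a common mean of at least $1-1/\e$, so Jensen's inequality gives
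\[
\E\Gamma_\nu\ge\frac{1-1/\e}{2m}\,\E\Big\|\sum_i\sigma_it_i\Big\|_\F\ge\frac{\Rad_m}4 .
\]
This proves (i). \done

\pf{Proof of (ii)} Write $\tau=\tau_K$. Proposition~\ref{pro:ex} and Theorem~\ref{thm:main}(iii) give
\[
\E\Gamma_\nu\le60\,\Rad_{\lceil N/(12\tau)\rceil}\le720\,\Rad_{\lceil N/\tau\rceil}.
\]

For the lower bound, let $m=\lfloor N/(\tau+2)\rfloor\ge1$. A {\it star} consists of a center and $\tau$ leaves, which are at distance $1$ from the center and at distance more than $1$ from each other. Place $m$ stars, $m$ decoy sites and one extra site far apart. Surround all sites by balls of a common, sufficiently small radius, and move the configuration into $\mathcal{Z}$ by a similarity. Let $\mathrm{P}$ be uniform within each ball. Give mass $1/N$ to every center, leaf and decoy ball, and the remaining mass to the extra ball.

Define $\V(\z,\widetilde\z)$ as follows. If $\z$ lies in a leaf ball of star $i$, it equals $\delta_{\bu_i}$ when $\widetilde\z$ lies in the center ball of that star, and $\delta_{\bu_i'}$ otherwise. For all other $\z$ it is one fixed point mass. A sample in a leaf ball has its nearest neighbor in its own center ball exactly when it is alone in its ball and that center ball is occupied.

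Let $L_i$ be the number of leaf balls of star $i$ that contain exactly one sample. Let $I_i$ indicate that exactly one of the $i$-th center ball and the $i$-th decoy ball is occupied. Independently for each $i$, exchange these two balls by translation with probability $1/2$. This preserves the law of the sample and the contents of all leaf balls. Conditionally on the sample before the exchanges, $\Pv-\Q$ is therefore distributed as a fixed measure plus
\[
\frac1{2N}\sum_{i=1}^m\sigma_iL_iI_it_i .
\]
Consider the event that a given leaf ball contains exactly one sample, and that the corresponding center and decoy balls together contain exactly one. Summing its probability over the leaves gives
\[
\E L_iI_i\ge\tau\cdot2\Big(1-\frac1N\Big)\Big(1-\frac3N\Big)^{N-2}\ge c\tau,
\]
because $N\ge4$. This mean is the same for all $i$, so Jensen's inequality yields $\E\Gamma_\nu\ge c(\tau m/N)\Rad_m$. Finally, $\tau m/N\ge1/4$, and $\Rad_{\lceil N/\tau\rceil}\le2\Rad_m$ by the subadditivity and monotonicity of $n\Rad_n$. \done

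\begin{thebibliography}{99}

\bibitem[Ahmad et~al.(2025)]{ahmad}
T.~Ahmad, M.~M. Kalan, F.~Portier, and G.~Stupfler.
Concentration and excess risk bounds for imbalanced classification with synthetic oversampling.
In {\it NeurIPS}, 2025. arXiv:2510.20472.

\bibitem[Bassily et~al.(2016)]{bassily}
R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman.
Algorithmic stability for adaptive data analysis. In {\it STOC}, 2016.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
{\it Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chapelle et~al.(2001)]{chapelle}
O.~Chapelle, J.~Weston, L.~Bottou, and V.~Vapnik.
Vicinal risk minimization. In {\it Advances in Neural Information Processing Systems 13}, 2001.

\bibitem[Chatterjee(2008)]{chatterjee}
S.~Chatterjee. A new method of normal approximation. {\it Annals of Probability}, 36, 2008.

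\bibitem[Chawla et~al.(2002)]{smote}
N.~V. Chawla, K.~W. Bowyer, L.~O. Hall, and W.~P. Kegelmeyer.
SMOTE: Synthetic minority over-sampling technique.
{\it Journal of Artificial Intelligence Research}, 16, 2002.

\bibitem[Chen et~al.(2020)]{chen}
S.~Chen, E.~Dobriban, and J.~H. Lee.
A group-theoretic framework for data augmentation.
{\it Journal of Machine Learning Research}, 21, 2020.

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{clv}
S.~Cl\'emen\c{c}on, G.~Lugosi, and N.~Vayatis.
Ranking and empirical minimization of $U$-statistics. {\it Annals of Statistics}, 36, 2008.

\bibitem[Dagan and Feldman(2020)]{df}
Y.~Dagan and V.~Feldman. PAC learning with stable and private predictions. In {\it COLT}, 2020.

\bibitem[Devroye et~al.(1996)]{dgl}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
{\it A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Ivanisvili et~al.(2020)]{ivv}
P.~Ivanisvili, R.~van Handel, and A.~Volberg.
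Rademacher type and Enflo type coincide. {\it Annals of Mathematics}, 192, 2020.

\bibitem[Maurer and Pontil(2019)]{mp}
A.~Maurer and M.~Pontil.
Uniform concentration and symmetrization for weak interactions. In {\it COLT}, 2019.

\bibitem[Pisier(1984)]{pisier}
G.~Pisier. Remarques sur les classes de Vapnik--\v{C}ervonenkis.
{\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 20, 1984.

\bibitem[Rudelson and Vershynin(2006)]{rv}
M.~Rudelson and R.~Vershynin.
Combinatorics of random processes and sections of convex bodies.
{\it Annals of Mathematics}, 164, 2006.

\bibitem[Srebro et~al.(2010)]{sst}
N.~Srebro, K.~Sridharan, and A.~Tewari.
Smoothness, low noise and fast rates. In {\it NeurIPS}, 2010.

\bibitem[van~der Vaart and Wellner(1996)]{vw}
A.~W. van~der Vaart and J.~A. Wellner.
{\it Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Vapnik(1999)]{vapnik}
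V.~Vapnik. {\it The Nature of Statistical Learning Theory}. Springer, second edition, 1999.

\bibitem[Zhang, Hsieh and Tao(2018)]{zht}
C.~Zhang, M.-H. Hsieh, and D.~Tao.
Generalization bounds for vicinal risk minimization principle. arXiv preprint, November 2018.

\bibitem[H.~Zhang et~al.(2018)]{mixup}
H.~Zhang, M.~Cisse, Y.~N. Dauphin, and D.~Lopez-Paz.
mixup: Beyond empirical risk minimization. In {\it ICLR}, 2018.

\end{thebibliography}

\end{document}
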